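# Agnostic Learning of Probabilistic Context-Free Grammars from Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic context-free grammars are difficult to learn from strings because each string has its own hidden parse tree. Recent query algorithms learn hidden Markov models (Kakade et al., 2023; Liu and Moitra, 2025), but they rely on a low-rank property that even small grammars lack. We give a quasi-polynomial time algorithm that learns arbitrary grammars, however ambiguous, without any information about parse trees. It uses either samples and probability queries, or conditional samples. The guarantee is fully agnostic: for any target distribution, the total variation error is at most that of the best grammar of a given size plus $\eta$. The algorithm aggregates features recursively, and a no-regret argument shows that each level of the recursion increases the error by only a constant factor.

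## 1 INTRODUCTION

Hierarchical structure is present in many kinds of sequences, including sentences, programs and RNA. The basic statistical model for it is the probabilistic context-free grammar (PCFG). When only strings are observed, a PCFG is usually fit with the inside-outside algorithm (Baker, 1979; Lari and Young, 1990). This is a local search, and it can stop far from the best grammar.

Random samples alone are unlikely to permit a fast algorithm. Even probabilistic automata encode parity with noise (Kearns et al., 1994), for which the best known algorithm on strings of length $T$ takes time $2^{O(T/\log T)}$ (Blum et al., 2003). Often, however, the target is itself a language model that can be queried.

Queries do suffice for hidden Markov models (HMMs), by results of Kakade et al. (2023) and Liu and Moitra (2025). Whether they suffice one level higher in the Chomsky hierarchy has, to our knowledge, remained open. Existing guarantees for grammars assume that tree shapes are observed or that the grammar has a special form. For general grammars, the running times we know of are exponential in the length or in the grammar size, even when the target is exactly a PCFG.

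We give an algorithm for all grammars with $S$ nonterminals over an alphabet $\Sigma$. Its running time is $\exp(\mathrm{polylog}(ST|\Sigma|/\eta))$. It assumes nothing about the target and reaches error $\mathrm{OPT}+\eta$, where $\mathrm{OPT}$ is the error of the best such grammar. The result has two limitations: the time is not polynomial, and the output is a program for sampling and evaluating a distribution rather than a grammar.

Section 2 defines the problem and reviews earlier approaches. Section 3 presents the algorithm and its guarantees, for probabilistic circuits of small depth. Section 4 analyzes it with online learning arguments. Section 5 applies it to grammars and related models.

## 2 PRELIMINARIES

Let $P$ be an arbitrary distribution on $\Sigma^T$, with $T\ge2$. The learner can draw samples from $P$ and can ask for $P(x)$ for any string $x$. Arithmetic operations have unit cost.

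For $A\subseteq[T]$, let $\Sigma^A$ be the set of strings on the positions $A$. For a signed measure $\mu$ and a function $f$, we write $\mu(f)=\sum_x\mu(x)f(x)$, and $f\cdot\mu$ is the measure $x\mapsto f(x)\mu(x)$. For a distribution $\nu$, let $\|f\|_\nu^2=\nu(f^2)$. The total variation distance is $\mathrm{TV}(P,Q)=\sum_x(P(x)-Q(x))_+$.

A grammar has nonnegative weights on rules $X\to YZ$ and $X\to a$. It defines the distribution on $\Sigma^T$ proportional to the total weight of the parse trees of each string. This includes every PCFG in Chomsky normal form, conditioned on length $T$. Let $\mathcal G_S$ be the set of these distributions with at most $S$ nonterminals. We seek $\hat P$, usable without further access to $P$, such that
$$\mathrm{TV}(P,\hat P)\le\inf_{Q\in\mathcal G_S}\mathrm{TV}(P,Q)+\eta. \tag{1}$$

### 2.1 Low-Rank Sequence Models

A distribution has rank $S$ if, at every position, the matrix of probabilities of suffixes given prefixes has rank at most $S$. HMMs with $S$ states are examples. A *conditional sample* is a random continuation of a prefix chosen by the learner. Kakade et al. (2023) learned low-rank distributions from samples and exact probabilities, and the following result removed the need for exact probabilities.

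**Theorem 2.1** (Liu and Moitra, 2025). *If $P$ has rank $S$, then with probability $1-\eta$ a sampler within total variation distance $\eta$ of $P$ can be learned from conditional samples in time $\mathrm{poly}(S,T,|\Sigma|,1/\eta)$.*

This does not cover grammars. For even $T$, uniform palindromes need only $O(|\Sigma|)$ nonterminals but have rank $|\Sigma|^{T/2}$. Golowich et al. (2025) treat a different class, of approximately low logit rank, with an error that amplifies the misspecification polynomially.

### 2.2 Grammars with Observed or Restricted Structure

If tree shapes are visible, a grammar is a tree automaton, and query or spectral methods apply (Sakakibara, 1990; Cohen et al., 2012). From strings alone, guarantees are known for subclasses such as unambiguous NTS grammars (Clark, 2006) and anchored grammars (Clark and Fijalkow, 2020). In general the parameters need not be identifiable (Hsu et al., 2012). Predicting *membership* in a context-free language under an arbitrary distribution is cryptographically hard even with queries (Angluin and Kharitonov, 1995). Goal (1) requires neither parameter recovery nor membership prediction.

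### 2.3 Probabilistic Circuits

A *region graph* of depth $D$ is a set of regions. Each region $A$ has a nonempty set of positions, also written $A$, and a level in $\{0,\dots,D\}$. A region of level $0$ has one position. Every other region has a nonempty list of *splits* $(L,R)$, which are pairs of lower-level regions that partition its positions. A root region has all $T$ positions.

A *circuit* on the graph is a set of gates. Each gate $v$ belongs to a region $A$ and defines a distribution $q_v$ on $\Sigma^A$. At level $0$, $q_v$ is arbitrary. At higher levels,
$$q_v=\sum_{u,u'}\pi_v(u,u')\,q_u\otimes q_{u'},$$
where $\pi_v$ is a distribution over pairs of gates whose regions form a split of $A$. Different pairs may use different splits. The circuit's distribution is that of a designated gate at the root. The learner knows the region graph but not the circuit.

## 3 FEATURE AGGREGATION

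We distinguish two kinds of functions. A *program* is computed from its input by table lookups, arithmetic, minima and maxima, without access to $P$. A *target* has values in $[-1,1]$, and evaluating it may require queries to $P$. A *feature* is a program with values in $[-1,1]$.

The central routine, APPROX, replaces a target $\phi$ by a feature $h$ whose mean under the unknown gates is nearly the same. For each split it views the residual $\phi-h$ as a matrix. It approximates random columns and rows recursively and collects the results as features. Products of these features then improve $h$.

This requires a distribution $\nu_A$ on each region that puts enough mass where the gates do. At level $0$, $\nu_A$ is uniform. At higher levels, let $\bar\nu_A$ be the average of $\nu_L\otimes\nu_R$ over the splits of $A$. A *reference* for $A$ is a distribution
$$\nu=w\cdot\bar\nu_A/Z,\qquad w\text{ a program with values in }[1,W],\qquad Z=\bar\nu_A(w)\le2.$$
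It can be sampled by rejection. Replacing all normalizers by estimates gives a program $\hat\nu$ for its density. The routine COVER builds the reference $\nu_A$, and LEARN then fits $P$ by gradient descent.

**Parameters.** Let $n$ be an integer that exceeds a large absolute constant and is at least $T$, $|\Sigma|$, $2^D$, $4/\eta$, the number of regions, and the number of splits of any region. Set
$$\delta=n^{-9},\quad B=n^{15},\quad \lambda=3\ln n,\quad \theta=\frac1{4\lambda},\quad \kappa=\Big\lceil\frac{2\ln(1/\delta)}{\theta}\Big\rceil,\quad \Gamma=(8nB)^{\kappa D+1},$$
$$W=\frac{4n\Gamma^2}{\delta},\quad G=n\Gamma,\quad K_1=\frac{\Gamma^2}{\delta^2},\quad \Lambda=\sqrt{K_1\Gamma},\quad \tau=\frac{\delta}{6n\Lambda^2},$$
and $K_2=1/(\delta\tau^2)$, $K_3=n^{11}$, $K_4=G^2n^4$. Note that $\Gamma=\exp(O(D\log^3n))$ and $\ln W\le n$.

> **Algorithm 3.1: Approximating a target.**
>
> **FIT**$(\nu,\phi,\mathcal F,h)$. Using a fresh batch of samples, estimate $\nu(f(\phi-h))$ within $\tau$ for each $f\in\mathcal F$. If some estimate exceeds $2\tau$ in absolute value, with sign $s$, set $h\leftarrow\mathrm{clip}_{[-1,1]}(h+s\tau f)$ and repeat. Otherwise return $h$.
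>
> **AGGREGATE**$(A,(g_c)_c,\omega)$. Set $\mathcal F_1=\emptyset$. For $i=1,\dots,K_1$:
> 1. Draw $c_i\sim\omega$.
> 2. Let $a_i=\mathrm{APPROX}(A,\nu_A,g_{c_i},\mathcal F_i)$ and $b_i=\mathrm{FIT}(\nu_A,g_{c_i},\mathcal F_i,0)$.
> 3. Set $\mathcal F_{i+1}=\mathcal F_i\cup\{a_i,b_i\}$.
>
> Return $\mathcal F_i$ for a uniformly random $i\in[K_1]$.
>
> **APPROX**$(A,\nu,\phi,\mathcal F)$. If $A$ has level $0$, return the table of $\phi$. Otherwise set $h=0$, and for $i=1,\dots,K_2$:
> 1. Set $h_i=\mathrm{FIT}(\nu,\phi,\mathcal F,h)$ and $\psi=(\phi-h_i)/2$.
> 2. For each split $(L,R)$, with $y\in\Sigma^L$ and $z\in\Sigma^R$:
>    - Let $\mathcal F_L=\mathrm{AGGREGATE}(L,(\psi(\cdot,z))_z,\nu_R)$.
>    - Define $\psi'(\cdot,z)=\mathrm{FIT}(\nu_L,\psi(\cdot,z),\mathcal F_L,0)$.
>    - Let $\mathcal F_R=\mathrm{AGGREGATE}(R,(\psi'(y,\cdot))_y,\nu_L)$.
>    - For $f\in\mathcal F_L$ and $f'\in\mathcal F_R$, form the feature $f(y)f'(z)\min\big\{1,\frac{\hat\nu_L(y)\hat\nu_R(z)}{2n\hat\nu(y,z)}\big\}$.
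> 3. Set $h=\mathrm{FIT}(\nu,\phi,\mathcal H,h_i)$, where $\mathcal H$ is the set of features just formed.
>
> Return $h_i$ for a uniformly random $i\in[K_2]$.

The function $\psi'$ is evaluated on demand. The sample batches for its FIT are drawn once and shared by all $z$, so it is a fixed target. Evaluating it does not call APPROX, which is what keeps the recursion affordable.

> **Algorithm 3.2: Learning the distribution.**
>
> **COVER**$(A)$. Set $w_1=1$. For $i=1,\dots,K_3$:
> 1. Let $\nu_i\propto w_i\cdot\bar\nu_A$. Draw a string from $P$ and let $c$ be its part outside $A$.
> 2. Let $\rho(y)=P(y,c)/\hat\nu_i(y)$. By estimating a quantile, find $t$ with $\nu_i(\rho>t)\le\frac1{4K_3}$ and $\nu_i(\rho\ge t)\ge\frac1{8K_3}$.
> 3. Let $\phi_i=\mathbf 1[\rho>t]$ and $h_i=\big(1+\mathrm{APPROX}(A,\nu_i,2\phi_i-1,\{1\})\big)/2$.
> 4. Set $w_{i+1}=\min\{W,w_i(1+h_i)\}$.
>
> Return $\nu_A\propto w_{K_3+1}\cdot\bar\nu_A$.
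>
> **LEARN.** Run COVER on the regions of positive level, in increasing order of level. Let $\nu$ be the root's reference and set $r_1=n^{-2}$. For $i=1,\dots,K_4$:
> 1. Let $\phi_i=\mathbf 1[P>r_i\hat\nu]$ and $h_i=\mathrm{APPROX}(\text{root},\nu,\phi_i,\{r_i/G\})$.
> 2. Estimate $\nu(r_i)$ within $\tau$. Let $s_i=1$ if the estimate exceeds $1$, and $s_i=0$ otherwise.
> 3. Set $r_{i+1}=\mathrm{clip}_{[n^{-2},G]}\big(r_i+(h_i-s_i)/(2n^2)\big)$.
>
> Return $\hat P\propto\bar r\cdot\nu$, where $\bar r$ is the average of $r_1,\dots,r_{K_4}$.

We run LEARN $n^2$ times and keep the output with the smallest estimated distance to $P$. The next two sections prove the following guarantees.

**Theorem 3.1.** *Let $\mathrm{OPT}$ be the infimum of $\mathrm{TV}(P,Q)$ over circuits $Q$ with at most $n$ gates on the region graph. With probability at least $1-\eta$, the output satisfies $\mathrm{TV}(P,\hat P)\le\mathrm{OPT}+\eta$. The expected running time is $\exp(O(D^2\log^3n))$. Within the same bound, and without access to $P$, one can sample from $\hat P$ and evaluate it to a factor $1\pm\eta$.*

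Grammars are circuits of logarithmic depth, which gives our main result.

**Theorem 3.2.** *For every distribution $P$ on $\Sigma^T$, goal (1) can be achieved with probability at least $1-\eta$ from samples and probability queries, in expected time*
$$\exp\big(O(\log^2T\cdot\log^3(ST|\Sigma|/\eta))\big).$$

**Conditional Sample Results.** Exact probabilities are not essential.

**Theorem 3.3.** *Theorem 3.2 also holds when the learner has only conditional samples from $P$.*

## 4 THEORETICAL ANALYSIS

We first show that APPROX is accurate for circuits whose gates are covered by the references. The best circuit need not be covered, since it may put mass where $P$ has none. We therefore show that a damped version of it is always covered, and that after COVER the damping can be undone on almost all of its overlap with $P$.

Until the end of the section we analyze an idealized run, in which any estimate that misses its tolerance is replaced by an exact value. Normalizers are estimated within $\tau/(8n)$. By induction on $|A|$, every reference then satisfies
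$$|\ln(\hat\nu/\nu)|\le(|A|-1)\tau/(4n)\le\tau/4. \tag{2}$$
Since $w\ge1$ and $Z\le2$, every reference $\nu$ for $A$ and every split also satisfy
$$\nu_L\otimes\nu_R\le n\bar\nu_A\le2n\nu. \tag{3}$$

### 4.1 Online Learning

We use three standard facts.

First, FIT is the boosting procedure of Trevisan et al. (2009). An update is made only when $s\,\nu(f(\phi-h))\ge\tau$. Clipping moves $h$ toward $\phi$, so each update lowers $\|\phi-h\|_\nu^2$ by at least $\tau^2$. Successive calls for the same $\phi$, starting from $h=0$, thus make at most $\tau^{-2}$ updates in total. On return,
$$|\nu(f(\phi-h))|\le3\tau\quad\text{for all }f\in\mathcal F. \tag{4}$$
The output of APPROX also satisfies (4).

Second, consider the Widrow–Hoff update (Cesa-Bianchi et al., 1996). If $|f|\le1$ and $s=\nu((p-\hat p)f)$, expanding the square gives
$$\|p-(\hat p+sf)\|_\nu^2\le\|p-\hat p\|_\nu^2-s^2. \tag{5}$$

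Third, consider projected online gradient descent on a convex set of diameter at most $G$, with gradients of norm at most $2$. With step size $G/(2\sqrt K)$, its average regret over $K$ rounds is at most $2G/\sqrt K$ (Zinkevich, 2003).

### 4.2 Guarantees for Feature Aggregation

Define classes $\mathcal Q_A$ of *covered* measures as follows. At level $0$, $\mathcal Q_A$ contains every nonnegative measure of mass at most $1$. At higher levels, $q\in\mathcal Q_A$ if both of the following hold:

- $q$ is a combination of products $q_1\otimes q_2$, with nonnegative coefficients summing to at most $1$. Each product has $q_1\in\mathcal Q_L$ and $q_2\in\mathcal Q_R$ for some split $(L,R)$.
- The truncation $\tilde q=\min(q,\Gamma\nu_A)$ satisfies $\|q-\tilde q\|_1\le\delta$.

At level $0$ the second condition is automatic.

The next lemma uses the aggregation and online-to-batch argument of Ross et al. (2011) and Cesa-Bianchi et al. (2004). Here the online learner exists only in the analysis.

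**Lemma 4.1.** *Let $q\in\mathcal Q_A$. Suppose that for all $\phi$ and $\mathcal F$, the output $h$ of $\mathrm{APPROX}(A,\nu_A,\phi,\mathcal F)$ satisfies $\mathbb E|q(\phi-h)|\le e$. Let $\mathcal F$ be the output of $\mathrm{AGGREGATE}(A,(g_c),\omega)$. Then there is a random linear combination $\hat p$ of $\mathcal F$, whose coefficients have $\ell_1$ norm at most $\Lambda$ and with $\|\hat p\|_{\nu_A}\le2\sqrt\Gamma$, such that $\hat q=\hat p\cdot\nu_A$ satisfies:*

*(a) For every fixed nonnegative measure $\omega'\le\Gamma\omega$ of mass at most $1$,*
$$\mathbb E\sum_c\omega'(c)\,|(\tilde q-\hat q)(g_c)|\le e+4\delta.$$

*(b) For a fresh $c\sim\omega$ and $b=\mathrm{FIT}(\nu_A,g_c,\mathcal F,0)$, we have $\mathbb E[((\tilde q-\hat q)(b))^2]\le\delta^2/\Gamma$.*

*Proof.* Let $p=\tilde q/\nu_A$, so $\|p\|_{\nu_A}^2\le\Gamma$. Start from $\hat p_1=0$ and write $\hat q_i=\hat p_i\cdot\nu_A$. Let
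$$\gamma_i=\max_{f\in\{a_i,b_i\}}|(\tilde q-\hat q_i)(f)|,$$
and obtain $\hat p_{i+1}$ by the update (5) with the maximizing $f$. Then $\sum_i\gamma_i^2\le\Gamma$ and $\|\hat p_i\|_{\nu_A}\le2\sqrt\Gamma$. The coefficients have $\ell_1$ norm at most $\sum_i\gamma_i\le\Lambda$.

Take $\hat p=\hat p_i$ for the returned index $i$. As $i$ is uniform, $\mathbb E\gamma_i^2\le\Gamma/K_1=\delta^2/\Gamma$. Both $\hat p_i$ and $\mathcal F_i$ are fixed before $c_i$ is drawn, so (b) follows.

For (a), write $g=g_{c_i}$. Then
$$(\tilde q-\hat q_i)(g)=q(g-a_i)+(\tilde q-q)(g-a_i)+(\tilde q-\hat q_i)(a_i)+\hat q_i(a_i-g).$$
By (4), its absolute value is at most $|q(g-a_i)|+2\delta+\gamma_i+3\tau\Lambda$. Multiply by $\omega'(c_i)/\omega(c_i)$, which has mean at most $1$ and second moment at most $\Gamma$, and take expectations. The first term contributes at most $e$, by the hypothesis applied conditionally on $c_i$ and $\mathcal F_i$. The term $\gamma_i$ contributes at most $\delta$ by Cauchy–Schwarz. Finally, $3\tau\Lambda\le\delta$. ∎

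**Theorem 4.1.** *Let $A$ have level $d\ge1$, let $\nu$ be any reference for $A$, and let $h=\mathrm{APPROX}(A,\nu,\phi,\mathcal F)$. For every split $(L,R)$ and all $q\in\mathcal Q_L$, $q'\in\mathcal Q_R$,*
$$\mathbb E|(q\otimes q')(\phi-h)|\le e_d:=12(4^d-1)\delta.$$
*Hence the same bound holds for convex combinations of such products, and for every member of $\mathcal Q_A$.*

*Proof.* We use induction on $d$. At level $0$ APPROX is exact. We may therefore apply Lemma 4.1 to $L$ and $R$ with $e=e_{d-1}$.

Fix a round of APPROX and condition on the history up to the definition of $\psi$. Lemma 4.1 gives $\hat q=\hat p\cdot\nu_L$ for the call on $L$. Conditionally on $\psi'$, it gives $\hat q'=\hat p'\cdot\nu_R$ for the call on $R$. Let $\Delta(z)=(\tilde q-\hat q)(\psi'(\cdot,z))$. Part (b) and (4) give
$$\mathbb E\|\Delta\|_{\nu_R}\le\delta/\sqrt\Gamma, \tag{6}$$
$$|\hat q(\psi(\cdot,z)-\psi'(\cdot,z))|\le3\tau\Lambda\le\delta/(2\sqrt\Gamma)\quad\text{for all }z. \tag{7}$$
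The difference $(q\otimes q')(\psi)-(\hat q\otimes\hat q')(\psi)$ is the sum of seven terms.

| Term | Bound on its expected absolute value | Reason |
|---|---|---|
| $(q\otimes q'-\tilde q\otimes\tilde q')(\psi)$ | $2\delta$ | truncation |
| $((\tilde q-\hat q)\otimes\tilde q')(\psi)$ | $e+4\delta$ | (a) with $\omega'=\tilde q'$ |
| $(\hat q\otimes\tilde q')(\psi-\psi')$ | $\delta$ | (7) |
| $((\hat q-\tilde q)\otimes\tilde q')(\psi')$ | $\delta$ | (6) and $\Vert\tilde q'/\nu_R\Vert_{\nu_R}\le\sqrt\Gamma$ |
| $(\tilde q\otimes(\tilde q'-\hat q'))(\psi')$ | $e+4\delta$ | (a) with $\omega'=\tilde q$ |
| $((\tilde q-\hat q)\otimes\hat q')(\psi')$ | $2\delta$ | (6) and $\Vert\hat p'\Vert_{\nu_R}\le2\sqrt\Gamma$ |
| $(\hat q\otimes\hat q')(\psi'-\psi)$ | $\delta$ | (7) and $\Vert\hat q'\Vert_1\le2\sqrt\Gamma$ |

The bounds add up to $2e+15\delta$.

Suppose step 3 of the round makes no update. Then (4) gives $|\nu(g\psi)|\le3\tau/2$ for every $g\in\mathcal H$. By (2) and (3), the minimum in step 2 is within $\tau$ of $\nu_L(y)\nu_R(z)/(2n\nu(y,z))$. Therefore
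$$|((f\cdot\nu_L)\otimes(f'\cdot\nu_R))(\psi)|\le5n\tau\quad\text{for all }f\in\mathcal F_L,\ f'\in\mathcal F_R.$$
It follows that $|(\hat q\otimes\hat q')(\psi)|\le5n\tau\Lambda^2\le\delta$.

At most $\tau^{-2}=\delta K_2$ rounds make an update, and in those rounds we use $|(q\otimes q')(\psi)|\le1$. For a uniformly random round, $\mathbb E|(q\otimes q')(\psi)|\le2e+17\delta$. Since $\phi-h_i=2\psi$, the error is at most $4e_{d-1}+34\delta\le e_d$. ∎

The error $e$ is only ever integrated against nonnegative measures of mass at most $1$. This is why a level costs a factor $4$ rather than a power of $\Gamma$. In particular, $e_D\le12n^{-7}$.

### 4.3 Damped Circuits Are Covered

Fix a circuit $Q$ with at most $n$ gates. A *derivation* from a gate $v$ is the tree obtained by drawing $(u,u')\sim\pi_v$ and continuing independently from $u$ and $u'$, with symbols drawn at level $0$. Its *yield*, the string at its leaves, has law $q_v$.

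Call a node with gate $v$, region $A$ and yield $y$ *dirty* if $q_v(y)>B\nu_A(y)$. Leaves are never dirty. A derivation is *clean* if it has no dirty node. A *fault* is a dirty node whose two child subtrees are clean. Every derivation that is not clean contains a fault.

Let $p(v,u,u')$ be the probability that the root of a derivation from $v$ is a fault, given that it chooses $(u,u')$. For a derivation, let $N$ be its number of faults and let $H$ be the sum of $p(v,u,u')$ over its internal nodes. Unlike $N$, the quantity $H$ depends only on the gates chosen, so weighting derivations by $e^{-\theta H}$ preserves the product structure.

**Lemma 4.2.** *For a derivation from any gate,*
$$\mathbb E[\mathbf 1_{\rm clean}\,e^{H}]\le1\qquad\text{and}\qquad\mathbb E[e^{-\theta H}(1+\theta)^N]\le1.$$
*In particular, $\Pr[\text{clean and }H>\lambda]\le n^{-3}$.*

*Proof.* Both bounds hold at level $0$. At a higher level, condition on $(u,u')$ and write $p=p(v,u,u')$. The child subtrees are independent and satisfy the bounds by induction.

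The derivation is clean exactly when both children are clean and the root is not a fault. The children have $H\ge0$, so the first expectation is at most $e^p(1-p)\le1$.

If the root is a fault, the children have no faults. So the second expectation is at most $e^{-\theta p}(1+\theta p)\le1$. ∎

For an integer $j\ge1$, define the damped measure
$$q_v^{(j)}(y)=\mathbb E\big[e^{-j\theta H}\mathbf 1[\text{yield}=y]\big].$$

**Lemma 4.3.** *For any choice of references, $q_v^{(j)}\in\mathcal Q_A$, where $A$ is the region of $v$.*

*Proof.* We use induction on the level. The first condition holds because
$$q_v^{(j)}=\sum_{u,u'}\pi_v(u,u')\,e^{-j\theta p(v,u,u')}\,q_u^{(j)}\otimes q_{u'}^{(j)}.$$

For the second, Lemma 4.2 shows that derivations with more than $\kappa$ faults contribute mass at most $(1+\theta)^{-\kappa}\le\delta$ to $q_v^{(j)}$. Call a node *unclean* if its subtree is not clean. Such a node lies on the path from the root to a fault. Hence every remaining derivation has at most $\kappa D$ unclean nodes.

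Let $\mu_v^m(y)$ be the probability of yield $y$ with exactly $m$ unclean nodes, and let $C_m\le4^m$ be the Catalan numbers. We claim that
$$\mu_v^m\le C_m(2nB)^mB\,\nu_A.$$
For $m=0$, the measure $\mu_v^0$ is at most $q_v$ and is supported where $q_v\le B\nu_A$. For $m\ge1$ the root is unclean, so
$$\mu_v^m\le\sum_{u,u'}\pi_v(u,u')\sum_{m_1+m_2=m-1}\mu_u^{m_1}\otimes\mu_{u'}^{m_2}.$$
The claim follows by induction, (3) and the Catalan recurrence. Summing over $m\le\kappa D$ gives at most $\Gamma\nu_A$, so truncation removes mass at most $\delta$. ∎

### 4.4 Guarantees for the References

In COVER, (4) gives $\nu_i(h_i)\le1/(4K_3)+3\tau/2\le1/(2K_3)$. Each round therefore multiplies the normalizer by at most $1+1/(2K_3)$. It stays in $[1,2]$, so every $\nu_i$ and $\nu_A$ is a reference.

Define a measure $M$ on derivations of the whole circuit. A derivation with yield $x$ receives its probability under $Q$, multiplied by $\min\{1,P(x)/Q(x)\}$. The yield marginal of $M$ is $\min(P,Q)$, of mass $1-\mathrm{TV}(P,Q)$. Call a derivation *good* if it is clean and has $H\le\lambda$.

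**Lemma 4.4.** *After all calls to COVER, $\mathbb E\,M(\text{not good})\le5n^{-2}$.*

*Proof.* Let $\alpha=n^{-3}$. Fix a gate $v$ in a region $A$ of positive level, and condition on the references of lower levels. A derivation contains $v$ at most once.

Let $M_v(y,c)$ be the $M$-mass of derivations that contain $v$ with two good child subtrees, and that yield $y$ on $A$ and $c$ elsewhere. Let $O(c)$ be the probability under $Q$ of containing $v$ and yielding $c$ outside $A$. Define
$$q^\circ=\sum_{u,u'}\pi_v(u,u')\,q_u^{(1)}\otimes q_{u'}^{(1)}.$$
The subtree at $v$ is independent of the rest of the derivation, and $e^{-2\theta\lambda}\ge1/2$. Hence
$$M_v(y,c)\le\min\{P(y,c),\ 2\,O(c)\,q^\circ(y)\}. \tag{8}$$
Let $U_i=\{y:q_v(y)>(B/2)\,w_i(y)\bar\nu_A(y)\}$. These sets decrease with $i$. Every yield that is dirty for $v$ under the final $\nu_A$ lies in $U_{K_3+1}$.

Consider a round $i$ that starts with $M_v(y\in U_i)\ge\alpha$. Write $P(c)$ for the marginal probability of $c$. By (2) and Markov's inequality, $t/(8K_3)\le\nu_i(\rho)\le2P(c)$. Thus
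$$P(y\mid c)>32K_3\,\nu_i(y)\quad\Longrightarrow\quad\phi_i(y)=1. \tag{9}$$

From the pairs $(y,c)$ with $y\in U_i$, discard those with $P(c)<\alpha O(c)/4$ and those with $P(y\mid c)<\alpha q_v(y)/4$. Each kind has $P$-mass at most $\alpha/4$, so the remaining pairs have $M_v$-mass at least $\alpha/2$. On these pairs,
$$P(y\mid c)>(\alpha B/8)\,\nu_i(y)\ge32K_3\,\nu_i(y),$$
and (8) gives $M_v(y,c)\le(8/\alpha)P(c)\,q^\circ(y)$. Averaging over the context drawn in this round and using (9), we obtain
$$\mathbb E\,q^\circ(\phi_i)\ge\alpha^2/16.$$
By Lemma 4.3 and Theorem 4.1, $\mathbb E\,q^\circ(h_i)\ge\alpha^2/16-e_D/2$.

Now use the potential $q^\circ(\ln w_i)$. It is nondecreasing and lies in $[0,\ln W]\subseteq[0,n]$. The cap $W$ has little effect, because truncation, (3) and Markov's inequality give
$$q^\circ(w_i>W/2)\le2\delta+n\Gamma^2\,\bar\nu_A(w_i>W/2)\le3\delta.$$
Since $\ln(1+h)\ge h\ln2$ on $[0,1]$, the expected increase in this round is at least
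$$(\alpha^2/16-e_D/2-3\delta)\ln2\ge\alpha^2/32.$$
The expected number of such rounds is therefore at most $32n/\alpha^2$. If $M_v(y\in U_{K_3+1})\ge\alpha$, all $K_3$ rounds are of this kind. That has probability at most $32n/(K_3\alpha^2)\le\alpha$. Thus $\mathbb E\,M_v(y\in U_{K_3+1})\le2\alpha$.

A fault at $v$ that $M_v$ does not count has a clean child with $H>\lambda$. By Lemma 4.2, such faults have mass at most $2\alpha$. Summing over gates gives $\mathbb E\,M(\text{not clean})\le4n\alpha$. Clean derivations with $H>\lambda$ add at most $\alpha$. ∎

### 4.5 Guarantees for the Final Distribution

The last stage is gradient descent in which each subgradient is replaced by a learned approximation, as in Gopalan et al. (2008).

**Theorem 4.2.** *For every circuit $Q$ with at most $n$ gates, the idealized run of LEARN satisfies $\mathbb E\,\mathrm{TV}(P,\hat P)\le\mathrm{TV}(P,Q)+O(n^{-2})$.*

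*Proof.* Consider the convex loss
$$\ell(r)=\sum_x\big(P(x)-r(x)\nu(x)\big)_++\big(\nu(r)-1\big)_+.$$
If $\nu(r)\le1$, normalizing $r\cdot\nu$ only adds mass. Otherwise it removes mass $\nu(r)-1$. In both cases $\mathrm{TV}(P,\hat P)\le\ell(\bar r)$.

We first build a comparator. Let $m=\lceil2\log_2n\rceil$, and let $Q^{(j)}$ be the damped measures of the root gate. Weighting derivations by $1-(1-e^{-\theta H})^m$ gives the measure
$$Q^*=\sum_{j=1}^m(-1)^{j+1}\binom mjQ^{(j)}.$$
It satisfies $0\le Q^*\le Q$ and $Q^*\le mQ^{(1)}$. Good derivations have weight at least $1-n^{-2}$. So both $P$ and $Q^*$ dominate $1-n^{-2}$ times the yield marginal of the good part of $M$, and
$$\sum_x(P(x)-Q^*(x))_+\le\mathrm{TV}(P,Q)+M(\text{not good})+n^{-2}.$$
Let $r^*=\min\{Q^*/\nu,m\Gamma\}+n^{-2}$, which has values in $[n^{-2},G]$. By Lemma 4.3,
$$\|r^*\cdot\nu-Q^*\|_1\le m\delta+n^{-2}. \tag{10}$$
With Lemma 4.4, this gives $\mathbb E\,\ell(r^*)\le\mathrm{TV}(P,Q)+O(n^{-2})$.

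Next consider round $i$. The affine function
$$\ell_i(r)=(P-r\cdot\nu)(\phi_i)+s_i(\nu(r)-1)$$
is at most $\ell(r)$ for every $r$. By (2) and the accuracy of the estimate defining $s_i$, we also have $\ell(r_i)\le\ell_i(r_i)+2\tau G$. Hence
$$\ell(r_i)-\ell(r^*)\le\nu\big((r^*-r_i)(h_i-s_i)\big)+\nu\big((r^*-r_i)(\phi_i-h_i)\big)+2\tau G.$$

The first term is the regret of projected gradient descent in $L^2(\nu)$. Its average over the rounds is at most $2G/\sqrt{K_4}=2n^{-2}$.

For the second term, (4) gives $|\nu(r_i(\phi_i-h_i))|\le3\tau G$. Conditionally on the references, Lemma 4.3 and Theorem 4.1 give
$$\mathbb E|Q^*(\phi_i-h_i)|\le2^me_D\le24n^{-5}.$$
By (10), $\mathbb E|\nu(r^*(\phi_i-h_i))|=O(n^{-2})$.

Since $\tau G\le\delta$, averaging over the rounds and using convexity proves the theorem. ∎

**Running Time.** A call to APPROX makes $\mathrm{poly}(\Gamma)$ calls at lower levels and adds $\mathrm{poly}(\Gamma)$ program instructions of its own. Every retained program uses earlier programs only on restrictions of the same input. They therefore form one shared straight-line program of size $\Gamma^{O(D)}$.

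One evaluation of a target passed down the recursion costs $\mathrm{poly}(\Gamma)$ evaluations of the parent's target and of programs. One sample from a reference costs at most $W$ proposals in expectation, each using two lower-level samples. All these recursions have depth at most $D$. The total expected time is thus $\Gamma^{O(D)}=\exp(O(D^2\log^3n))$.

To sample from $\hat P$, draw $x\sim\nu$ and accept it with probability $\bar r(x)/G\ge n^{-2}/G$. To evaluate $\hat P$, use $\hat\nu$ and an estimate of $\nu(\bar r)\ge n^{-2}$ within $\tau$.

**Finite Sample Case.** Each estimate is either the mean of a function bounded by $\mathrm{poly}(\Gamma)$ or an empirical quantile, with tolerance $1/\mathrm{poly}(\Gamma)$. Each batch is independent of the function it is used to estimate. For $\psi'$ this holds for every fixed $z$, and we include all $z$ in the union bound. There are then at most $|\Sigma|^T\Gamma^{O(D)}$ estimates.

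By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, batches of size $\mathrm{poly}(\Gamma)$ make the actual and idealized runs agree with probability $1-n^{-4}$. We abort a run if a call to FIT attempts more than $\tau^{-2}$ updates, which never happens in the idealized run.

*Proof of Theorem 3.1.* By Theorem 4.2, an idealized run has expected error at most $\mathrm{OPT}+1/n$. By Markov's inequality, its error is at most $\mathrm{OPT}+2/n$ with probability at least $1/(n+2)$. Except with probability $e^{-n/2}+n^{-2}$, one of the $n^2$ runs achieves this and all of them agree with their idealized versions.

For each output, estimate
$$\mathrm{TV}(P,\hat P)=\mathbb E_{x\sim P}\big(1-\hat P(x)/P(x)\big)_+$$
within $1/n$, with total failure probability $n^{-2}$. With probability at least $1-\eta$, the selected output has error at most $\mathrm{OPT}+4/n\le\mathrm{OPT}+\eta$. ∎

## 5 APPLICATIONS

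### 5.1 Context-Free Grammars

Parse trees can have depth $T-1$, so we first balance them. The argument is the classical depth reduction of Ruzzo (1980) and Valiant et al. (1983). We include it because the region graph must not depend on the grammar.

**Lemma 5.1.** *There is a region graph of size $T^{O(1)}$ and depth $O(\log T)$, depending only on $T$, on which every $Q\in\mathcal G_S$ is a circuit with $(ST)^{O(1)}$ gates.*

*Proof.* An *inside item* $(X,I)$ gives each string on the interval $I$ the total weight of its parse trees rooted at $X$. A *gapped item* $(X,I,Y,I')$, for a subinterval $I'\subseteq I$, does the same for strings on $I\setminus I'$. It uses trees with one unexpanded leaf $Y$, the hole, occupying $I'$. The size of an item is its number of positions. Items of size $0$ are constants.

We claim that an item of size $m\ge2$ is a nonnegative combination of products of at most five items. In each product, the factors have size at most $m/2$ and partition the positions.

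For an inside item, the nodes spanning more than $m/2$ positions form a path from the root. Cut each tree at the lowest such node. This leaves a gapped item above, one rule, and two inside items below, each of size at most $m/2$. The node is unique, so each tree is counted once.

For a gapped item, follow the path from the root to the hole. Cut at the lowest node that spans more than $m/2$ positions outside the hole. This leaves two gapped items of size at most $m/2$, one rule, and an inside item of size at most $m$. If the inside item has size at least $2$, expand it as above. This proves the claim.

Call a nonempty set *basic* if it is an interval or an interval with a subinterval removed. The regions are the basic sets and the tuples of two to four disjoint basic sets. A basic set of size $m$ has level $4\lfloor\log_2m\rfloor$. A tuple of $j$ sets has level $j-1$ plus the largest level of its members.

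A tuple splits into its first member and the rest. A basic set of size $m\ge2$ has one split for each ordered partition into two to five basic sets of size at most $m/2$, again into the first member and the rest. At least one such partition exists, and levels decrease along every split.

The gates are the nonzero items of positive size, normalized, together with their products over tuples. ∎

Theorem 3.2 follows from Theorem 3.1 with $D=O(\log T)$ and $n=\mathrm{poly}(S,T,|\Sigma|,1/\eta)$.

### 5.2 Related Models

The proof of Lemma 5.1 allows the weight of a rule to depend on the intervals where it is applied. Theorem 3.2 therefore also covers time-varying HMMs, latent binary tree models of unknown shape whose leaves appear in the given order, and mixtures of these. The parameter $S$ is polynomial in the size of the model. Grammars conditioned on length at most $T$ are covered by padding strings with a new symbol, which adds $O(1)$ nonterminals.

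### 5.3 Learning from Conditional Samples

Following Liu and Moitra (2025), we simulate exact access to a nearby distribution.

*Proof of Theorem 3.3.* The first time a prefix is needed, draw $m_0=\lceil64T^2|\Sigma|/\eta^4\rceil$ conditional samples and store the empirical distribution of the next symbol. On prefixes of probability zero, the oracle may use any fixed distribution.

We may regard all these tables as drawn in advance. They define a distribution $\tilde P$ that can be sampled and evaluated exactly. Coupling $P$ and $\tilde P$ one symbol at a time gives
$$\mathbb E\,\mathrm{TV}(P,\tilde P)\le T\sqrt{|\Sigma|/m_0}\le\eta^2/8.$$
So $\mathrm{TV}(P,\tilde P)\le\eta/4$ with probability at least $1-\eta/2$. Apply Theorem 3.2 to $\tilde P$ with parameter $\eta/2$, and use the triangle inequality twice. ∎

## 6 FUTURE WORK

Queries allow arbitrary probabilistic context-free grammars to be learned from strings, agnostically and in quasi-polynomial time. We do not know whether polynomial time is possible, even when the target is exactly a grammar. Our recursion multiplies the cost at each of $O(\log T)$ levels, so a polynomial bound would need to share work across levels. Two further questions are whether the learner can output a grammar of quasi-polynomial size, and whether a comparable guarantee holds in KL divergence.

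## References

D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 1995.

J. Baker. Trainable grammars for speech recognition. *Meeting of the Acoustical Society of America*, 1979.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Information Theory*, 2004.

N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

A. Clark. PAC-learning unambiguous NTS languages. *ICGI*, 2006.

A. Clark and N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 2020.

S. Cohen, K. Stratos, M. Collins, D. Foster, and L. Ungar. Spectral learning of latent-variable PCFGs. *ACL*, 2012.

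N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. *STOC*, 2008.

D. Hsu, S. Kakade, and P. Liang. Identifiability and unmixing of latent parse trees. *NIPS*, 2012.

S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

K. Lari and S. Young. The estimation of stochastic context-free grammars using the inside-outside algorithm. *Computer Speech and Language*, 1990.

A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

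W. Ruzzo. Tree-size bounded alternation. *JCSS*, 1980.

Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 1990.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

L. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Computing*, 1983.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
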